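# A short proof of polyhedrality for reverse convex programs via one generator per active set

Claude

*Autonomous unpublished manuscript*

Sen and Sherali (1987) showed that a subset of the nonnegative orthant defined by finitely many constraints $g_i(x)\le 0$, with each $g_i$ concave and real valued on $R^n$, has a polyhedral closed convex hull. We give a short, self-contained proof of this theorem, with no differentiability or boundedness assumption. One point or one direction is selected for each set of active constraints, and a single linear minimization shows that these generate the hull. We then examine the companion theorem of the same paper, which represents the hull by a finite disjunction when the orthant carries one reverse convex constraint, violated at the origin. A two-variable example shows that this second theorem fails as printed. We determine exactly when it holds, and give a modified disjunction that needs no additional hypothesis.

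*Key words:* Reverse convex programs, polyhedrality, active constraints, disjunctive programming, convexity cuts.

## 1. Introduction

This paper concerns the feasible regions of programs with reverse convex constraints, that is, constraints requiring a concave function to be nonpositive. Hillestad and Jacobsen (1980) proved that such a region has a polytope as its convex hull when the region is compact and the constraints are differentiable. Sen and Sherali (1987), motivated by disjunctive programming, removed both restrictions by passing to the closed convex hull. These results remain in use; see Towle and Luedtke (2019) and Hildebrand and Göß (2024). Related geometric questions about complements of finite unions of convex sets are studied by Lawrence and Soltan (2009) and Keller and Perles (2025).

The problem under study is

$$\text{RCP}\qquad \operatorname{Min}\{cx\colon x\in S\},$$

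where

$$S=\{x\in R^n\colon g_i(x)\le 0,\ i\in I\}. \tag{1.1}$$

Here $I$ is finite, each $g_i\colon R^n\to R$ is concave (possibly affine), and the restrictions $x\ge0$ are among the constraints. The main result of Sen and Sherali (1987, Theorem 3.1) is that $\operatorname{clconv}(S)$ is polyhedral.

Their argument, the only one for this theorem that we know, bounds the number of vertices of the hull of each truncation of $S$ and then lets the truncation level tend to infinity. We instead write down a finite list of generators at the outset and verify that it suffices. The proof uses no extreme points and no limit of polytopes. It requires only elementary compactness, the continuity of real valued concave functions, Farkas' lemma, and the fact that $\operatorname{conv}(V)+\operatorname{cone}(E)$ is polyhedral for finite $V$ and $E$ (Rockafellar (1970, Theorem 19.1)). By convention, $\operatorname{conv}(\emptyset)=\emptyset$ and $\operatorname{cone}(\emptyset)=\{0\}$.

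Section 2 proves the one property of reverse convex constraints that is needed. Section 3 proves the polyhedrality theorem and compares the two arguments. Section 4 takes up the disjunctive characterization of Sen and Sherali (1987, Theorem 4.1), finds the exact condition for its validity, and supplies a replacement. Section 5 illustrates these results on an example in which the original characterization fails.

## 2. The role of the active constraints

For $x\in S$ and $A\subseteq I$, write

$$I(x)=\{i\in I\colon g_i(x)=0\},\qquad S_A=\{y\in S\colon g_i(y)=0\text{ for all } i\in A\}.$$

The sets $S$ and $S_A$ are closed, since the $g_i$ are continuous.

**Lemma 2.1.** *If $x\in S$ and $y\in S_{I(x)}$, then $x+t(x-y)\in S$ for all sufficiently small $t>0$.*

**Proof.** Put $x'=x+t(x-y)$, so that $x=(x'+ty)/(1+t)$. For $i\in I(x)$, concavity gives

$$g_i(x')\le(1+t)g_i(x)-tg_i(y)=0.$$

The finitely many other constraints are strict at $x$, and by continuity they hold at $x'$ for small $t$. □

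**Remark 2.1.** The displayed inequality is Lemma 3.1 of Sen and Sherali (1987). The idea of treating a reverse convex program one active set at a time goes back to Ueing (1972) and Hillestad and Jacobsen (1980).

## 3. Characterization of the closed convex hull of the feasible region

Let $\sigma(x)=\sum_j x_j$. This function is linear on $R^n$ and agrees with the $\ell_1$ norm on $S$.

**Definition 3.1.** For each $A\subseteq I$ with $S_A\neq\emptyset$, make one selection.

(a) If $S_A$ is bounded, select a point $v_A$ maximizing $\sigma$ over $S_A$.

(b) If $S_A$ is unbounded, select a direction $d_A=\lim_k y^k/\sigma(y^k)$, where $y^k\in S_A$ and $\sigma(y^k)\to\infty$. Such a sequence exists because the unit simplex is compact, and $\sigma(d_A)=1$.

Let $V$ be the set of selected points and $E$ the set of selected directions.

**Theorem 3.1.** *Let $S$ be as in (1.1). For any selections made in Definition 3.1,*

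$$\operatorname{clconv}(S)=\operatorname{conv}(V)+\operatorname{cone}(E). \tag{3.1}$$

*In particular, $\operatorname{clconv}(S)$ is polyhedral, and is generated by at most $2^{|I|}$ points and directions in all.*

**Proof.** Let $W$ be the polyhedron on the right of (3.1). For $u\in\operatorname{clconv}(S)$, $s\ge0$ and $d_A\in E$, we have

$$u+sd_A=\lim_k\left[\Big(1-\frac{s}{\sigma(y^k)}\Big)u+\frac{s}{\sigma(y^k)}\,y^k\right]\in\operatorname{clconv}(S).$$

Since $V\subseteq S$, this gives $W\subseteq\operatorname{clconv}(S)$. It remains to show that $S\subseteq W$.

Suppose that $z\in S\setminus W$. By Farkas' lemma there is a vector $c$ with $cz<cv$ for all $v\in V$ and $cd\ge0$ for all $d\in E$. Adding a small positive multiple of $(1,\dots,1)$ to $c$, we obtain

$$cz<cv\quad(v\in V),\qquad cd>0\quad(d\in E).$$

Let $x$ minimize $c$ over the nonempty compact set $\{u\in S\colon\sigma(u)\le\sigma(z)\}$, and put $A=I(x)$. There is a point $y\in S_A$ with

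$$\sigma(y)\ge\sigma(x)\quad\text{and}\quad cy>cx. \tag{3.2}$$

Indeed, if $S_A$ is bounded, take $y=v_A$ and use $cx\le cz<cv_A$. If it is unbounded, take $y=y^k$ with $k$ large, since $\sigma(y^k)\to\infty$ and $cy^k/\sigma(y^k)\to cd_A>0$.

By Lemma 2.1, $x'=x+t(x-y)$ lies in $S$ for small $t>0$. By (3.2), $\sigma(x')\le\sigma(x)\le\sigma(z)$ and $cx'<cx$. This contradicts the choice of $x$. □

**Remark 3.1.** Truncation by $\sigma$ is taken from Sen and Sherali (1987). Written in full, their proof has three stages.

1. Each set $S(M)=\{x\in S\colon\sigma(x)\le M\}$ has at most $2^{|I|+1}$ quasi vertices.
2. The compact set $\operatorname{conv}S(M)$ is the hull of its extreme points, and these are quasi vertices. Hence it is a polytope with at most that many vertices.
3. The closure of an increasing union of polytopes with uniformly bounded vertex numbers is polyhedral.

Their printed proof is brief because it refers to analogous arguments of Hillestad and Jacobsen for the first stage and asserts the third. The third stage carries the whole passage to unbounded sets, and it needs an argument, since the vertices move with $M$ and may escape to infinity. The proof above keeps only Lemma 2.1 from the first stage and dispenses with the other two. What permits this is the first inequality in (3.2): the point $y$ may lie outside the truncated set, yet a step away from $y$ stays inside it. One truncation therefore suffices.

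We will use two standard facts below. The recession cone of a nonempty closed convex set is closed, and it contains the direction of every half-line in the set (Rockafellar (1970, Theorems 8.2 and 8.3)). Consequently, for finitely many nonempty polyhedra $P_s=\operatorname{conv}(V_s)+\operatorname{cone}(E_s)$, with $V_s$ and $E_s$ finite,

$$\operatorname{clconv}\Big(\bigcup_sP_s\Big)=\operatorname{conv}\Big(\bigcup_sV_s\Big)+\operatorname{cone}\Big(\bigcup_sE_s\Big). \tag{3.3}$$

Indeed, the right side is closed and convex and contains each $P_s$. The left side contains each $V_s$ and has each member of $E_s$ as a recession direction.

**Corollary 3.1.** *The set $\operatorname{clconv}(S)$ is polyhedral even if the restrictions $x\ge0$ are absent from (1.1).*

**Proof.** After changing signs of coordinates, Theorem 3.1 applies to the intersection of $S$ with each orthant. Apply (3.3) to the closed convex hulls of the nonempty intersections. □

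## 4. Finite disjunctions for a single reverse convex constraint

We now turn to the setting of convexity cuts with negative edge extensions (Glover (1974)), following the construction of Sen and Sherali (1987, Section 4). Let $g\colon R^n\to R$ be concave with $g(0)>0$, and put

$$T=\{x\ge0\colon g(x)\le0\},\qquad C=\{x\colon g(x)\ge0\},\qquad K=\{x\in C\colon x\ge0\}.$$

With $e_j$ the $j$th unit vector, let $\beta_j=\sup\{t\colon te_j\in C\}\in(0,\infty]$. Let $J^+=\{j\colon\beta_j<\infty\}$, with complement $\bar J^+$ in $\{1,\dots,n\}$. As in their paper, we assume throughout that $J^+\ne\emptyset$.

Call $\gamma\in R^n$ a *support* if $\sup\{\gamma x\colon x\in K\}=1$. Testing a support on the coordinate axes gives

$$\gamma_k\le1/\beta_k\quad(k\in J^+),\qquad\gamma_j\le0\quad(j\in\bar J^+). \tag{4.1}$$

Every support has a positive coordinate, whose index must lie in $J^+$.

For $k\in J^+$, let $\alpha^kx\le1$ be valid for $C$ and tight at $\beta_ke_k$. Then $\alpha^k$ is a support with $\alpha^k_k=1/\beta_k$. For $j\in\bar J^+$ and $k\in J^+$, define

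$$\beta_{jk}=\inf\{-\gamma_j/\gamma_k\colon\gamma\text{ is a support},\ \gamma_k>0\}\in[0,\infty). \tag{4.2}$$

(Sen and Sherali write $\gamma_k\ge0$, but the ratio requires $\gamma_k>0$, as does their proof.) Let $Q$ be the set of pairs $(j,k)$ for which the infimum is attained, and choose a minimizer $\gamma^{jk}$ for each such pair. Writing $H(\gamma)=\{x\ge0\colon\gamma x\ge1\}$, their disjunctive set is

$$D=\bigcup_{k\in J^+}H(\alpha^k)\ \cup\bigcup_{(j,k)\in Q}H(\gamma^{jk}). \tag{4.3}$$

Their Theorem 4.1 asserts that $\operatorname{clconv}(T)=\operatorname{clconv}(D)$. Section 5 shows that this can fail when an infimum in (4.2) is not attained. We therefore begin with a description that uses only the values $\beta_{jk}$. Both parts of the following lemma are also ingredients of their argument.

**Lemma 4.1.** (a) *$T$ is the union of the sets $H(\gamma)$ over all supports $\gamma$.*

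(b) *For any vector $\gamma$ with a positive coordinate, $H(\gamma)$ is generated by the points $e_k/\gamma_k$ with $\gamma_k>0$ and the directions*

$$e_k\quad(\gamma_k>0),\qquad e_j-(\gamma_j/\gamma_k)e_k\quad(\gamma_j\le0<\gamma_k). \tag{4.4}$$

**Proof.** (a) Let $\gamma$ be a support and $x\in H(\gamma)$. If $g(x)>0$, then $(1+\varepsilon)x\in K$ for small $\varepsilon>0$, although $\gamma$ exceeds $1$ there. Hence $x\in T$.

Conversely, let $x\in T$, and let $-\pi$ be a supergradient of $g$ at $x$. Then $g(y)\le\pi x-\pi y$ for all $y$. Thus $\pi x\ge g(0)>0$, and $h=\sup\{\pi y\colon y\in K\}\le\pi x$. Also $h>0$, because $\varepsilon x\in K$ for small $\varepsilon>0$. So $\pi/h$ is a support and $x\in H(\pi/h)$.

(b) The polyhedron $H(\gamma)$ is pointed, so it is generated by its vertices and extreme directions. A vertex has $n$ independent tight constraints, so it has one nonzero coordinate and satisfies $\gamma x=1$. An extreme direction of $\{d\ge0\colon\gamma d\ge0\}$ has $n-1$ independent tight constraints. It is therefore a multiple of some $e_j$ with $\gamma_j\ge0$, or it satisfies $\gamma d=0$ and has exactly two nonzero coordinates, at which $\gamma$ has opposite signs. All of these appear in (4.4). □

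**Theorem 4.1.** *In the setting above, put $d^{jk}=e_j+\beta_{jk}e_k$ and*

$$D^*=\bigcup_{k\in J^+}\Big\{x\ge0\colon x_k-\sum_{j\in\bar J^+}\beta_{jk}x_j\ge\beta_k\Big\}.$$

*Then $\operatorname{clconv}(T)$ and $\operatorname{clconv}(D^*)$ both equal*

$$W=\operatorname{conv}\{\beta_ke_k\colon k\in J^+\}+\operatorname{cone}\big(\{e_k\colon k\in J^+\}\cup\{d^{jk}\colon j\in\bar J^+,\ k\in J^+\}\big).$$

**Proof.** Let $\gamma$ be a support with $\gamma_k>0$. By (4.1), $k\in J^+$ and $1/\gamma_k\ge\beta_k$, so $e_k/\gamma_k\in W$. A direction $e_j-(\gamma_j/\gamma_k)e_k$ in (4.4) is obtained by adding a nonnegative multiple of $e_k$ to $e_j$ if $j\in J^+$, and to $d^{jk}$ if $j\in\bar J^+$. Lemma 4.1 now gives $T\subseteq W$.

Conversely, $H(\alpha^k)\subseteq T$ contains $\beta_ke_k$ and has the direction $e_k$. By (4.2), each $d^{jk}$ is a limit of directions (4.4) of sets $H(\gamma)\subseteq T$, so it is a recession direction of $\operatorname{clconv}(T)$. Hence $\operatorname{clconv}(T)=W$.

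Finally, by Lemma 4.1(b), the $k$th set in $D^*$ is generated by the point $\beta_ke_k$ and the directions $e_r$ $(r\in J^+)$ and $d^{jk}$ $(j\in\bar J^+)$. By (3.3), $\operatorname{clconv}(D^*)=W$. □

Thus $T$ has the same valid linear inequalities as a disjunction with $|J^+|\le n$ terms. We can also decide when the original disjunction is correct.

**Theorem 4.2.** *With $D$ as in (4.3), $\operatorname{clconv}(D)=\operatorname{clconv}(T)$ if and only if, for every $j\in\bar J^+$ and $k\in J^+$,*

$$(j,k)\in Q,\quad\text{or}\quad\beta_{jr}=0\text{ for some }(j,r)\in Q. \tag{4.5}$$

**Proof.** By Lemma 4.1, $D\subseteq T$. Moreover, for each $k\in J^+$, $\operatorname{clconv}(D)$ contains $\beta_ke_k$ and has the recession direction $e_k$.

Assume (4.5). If $(j,k)\in Q$, then $d^{jk}$ is a direction of $H(\gamma^{jk})$. Otherwise $e_j$ is a direction of some $H(\gamma^{jr})$, and $d^{jk}$ is a nonnegative combination of $e_j$ and $e_k$. Hence $W\subseteq\operatorname{clconv}(D)$, and Theorem 4.1 gives the equality.

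Now assume the equality, and fix $j\in\bar J^+$ and $k\in J^+$. By Theorem 4.1 and (3.3), $d^{jk}$ is a combination, with positive multipliers, of directions (4.4) belonging to supports used in (4.3). These directions are nonnegative, so each vanishes outside the coordinates $j$ and $k$. By (4.1), those with a positive $j$th coordinate have the form $e_j-(\gamma_j/\gamma_r)e_r$ with $\gamma_r>0$, and their multipliers sum to one.

If $\gamma_j=0$ for one of them, then $(j,r)\in Q$ and $\beta_{jr}=0$. Otherwise $r=k$ for all of them, and comparison of the $k$th coordinates shows that one has $-\gamma_j/\gamma_k\le\beta_{jk}$. The infimum (4.2) is then attained, so $(j,k)\in Q$. □

**Corollary 4.1.** *If $K$ is bounded or polyhedral, then $\operatorname{clconv}(D)=\operatorname{clconv}(T)$.*

**Proof.** If $K$ is bounded, then $\bar J^+=\emptyset$. If $K$ is polyhedral, the vectors $\gamma$ that are bounded above on $K$ form a polyhedral cone $B$. Each $\gamma\in B$ with $\gamma_k>0$ is a positive multiple of a support. Thus (4.2) is the linear program $\operatorname{Min}\{-\gamma_j\colon\gamma\in B,\ \gamma_k=1\}$. It is feasible and bounded below, so its value is attained. In both cases (4.5) holds. □

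**Remark 4.1.** Failure of (4.5) is Case (iii) in the proof of Sen and Sherali. They exclude it by inferring from $(j,k)\notin Q$ that some support has $\gamma_j=0$. The next example shows that this inference is not valid.

## 5. A numerical illustration using a parabolic constraint

Let

$$T=\{x\in R^2\colon g_1(x)=1+x_2-x_1^2\le0,\ \ g_2(x)=-x_1\le0,\ \ g_3(x)=-x_2\le0\}.$$

We first apply Definition 3.1 with $S=T$. The second constraint is never active, so four sets $A$ remain.

| $A$ | $S_A$ | Selection |
|---|---|---|
| $\emptyset$ | $T$ | direction $(1,0)$, say |
| $\{1\}$ | $\{(s,s^2-1)\colon s\ge1\}$ | direction $(0,1)$ |
| $\{3\}$ | $\{(s,0)\colon s\ge1\}$ | direction $(1,0)$ |
| $\{1,3\}$ | $\{(1,0)\}$ | point $(1,0)$ |

Theorem 3.1 gives

$$\operatorname{clconv}(T)=\{x\colon x_1\ge1,\ x_2\ge0\}. \tag{5.1}$$

The selection finds the direction $(0,1)$ even though $T$ contains no vertical half-line.

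Next apply Section 4 with $g=g_1$. Here $\beta_1=1$, $\beta_2=\infty$ and $J^+=\{1\}$. The unique tangent to $C$ at $(1,0)$ gives $\alpha^1=(1,-\tfrac12)$. Every support has $\gamma_1>0$, so it makes no difference whether $\gamma_1=0$ is admitted in (4.2).

On $K=\{x\ge0\colon x_1^2\le1+x_2\}$, the function $x_1-tx_2$ is bounded above exactly when $t>0$. Hence $\beta_{21}=0$, this infimum is not attained, and $Q=\emptyset$. It follows that

$$D=\operatorname{clconv}(D)=\{x\ge0\colon x_1-\tfrac12x_2\ge1\}.$$

The point $(2,3)$ lies in $T$ but not in $D$. Thus $\operatorname{clconv}(D)\ne\operatorname{clconv}(T)$, and the facet $x_1-\tfrac12x_2\ge1$ of $D$ cuts off a feasible point. The modified set is $D^*=\{x\ge0\colon x_1\ge1\}$, in agreement with (5.1).

## Conclusion

For finitely many reverse convex constraints on the nonnegative orthant, one point or direction per active set generates the closed convex hull. This proves the polyhedrality theorem of Sen and Sherali in full, by one separation and one minimization. For a single constraint violated at the origin, with $J^+\ne\emptyset$, their finite disjunction gives the correct hull exactly under condition (4.5), which covers bounded and polyhedral $K$. The disjunction $D^*$ gives the correct hull whether or not that condition holds.

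## References

F. Glover, "Polyhedral convexity cuts and negative edge extensions," *Zeitschrift für Operations Research* 18 (1974) 181–186.

R. Hildebrand and A. Göß, "Complexity of integer programming in reverse convex sets via boundary hyperplane cover," arXiv:2409.05308 (2024).

R.J. Hillestad and S.E. Jacobsen, "Reverse convex programming," *Applied Mathematics and Optimization* 6 (1980) 63–78.

C. Keller and M.A. Perles, "Complements of finite unions of convex sets," arXiv:2508.19413 (2025).

J. Lawrence and V. Soltan, "The intersection of convex transversals is a convex polytope," *Beiträge zur Algebra und Geometrie* 50 (2009) 283–294.

R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

S. Sen and H.D. Sherali, "Nondifferentiable reverse convex programs and facetial convexity cuts via a disjunctive characterization," *Mathematical Programming* 37 (1987) 169–183.

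E. Towle and J. Luedtke, "Intersection disjunctions for reverse convex sets," arXiv:1901.02112 (2019).

U. Ueing, "A combinatorial method to compute a global solution of certain non-convex optimization problems," in: F.A. Lootsma, ed., *Numerical Methods for Non-linear Optimization* (Academic Press, London, 1972) pp. 223–230.
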